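# Nash Flows over Time with Queue-Dependent Tolls: Convergence Depends on Where Waiting Is Charged

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Nash flows over time in which the toll of an arc is a non-decreasing Lipschitz function of its current waiting time. There is one source, one sink, and a constant inflow rate strictly below the minimum cut capacity. For constant tolls, Graf, Ritter and Vargas Koch recently showed that the queues of every equilibrium approach the set of steady states. We show that under queue-dependent tolls the queues always stay bounded, but that convergence depends on the order in which users meet the tolls. If the slopes of the toll functions never increase from one arc to the next, then every equilibrium approaches the set of steady states. No positive increase is safe in all networks: for every $\alpha>0$ we construct an acyclic network in which *every* equilibrium oscillates forever. Its only tolls are $\alpha$ times the waiting time on the arcs of one path ending in the sink. For large $\alpha$, five nodes and one tolled arc suffice.

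## 1 Introduction

Nash flows over time describe selfish traffic in a network of bottlenecks [Vic69, KS11, CCL15]. Each arc has a transit time and a capacity, and flow in excess of the capacity waits in a queue. Every particle anticipates the queues it will meet and picks a best route.

A basic question is whether constant demand leads to constant queues. Without tolls, Cominetti, Correa and Olver [CCO22] proved that it does, after finite time, if the inflow rate $u_0$ is at most the minimum cut capacity $\nu_C$. Olver, Sering and Vargas Koch [OSV26] extended this to larger inflows, where queues eventually grow linearly. With constant tolls, Rosner, Schröder and Vargas Koch [RSV26] found equilibria that never reach a steady state. Graf, Ritter and Vargas Koch [GRV26] then showed that, for constant integer tolls and $u_0<\nu_C$, the queues still approach the set $Q^*$ of steady states. Their proof uses a reference time measured at the sink, in which a toll acts as a fixed time shift.

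Many pricing schemes instead react to congestion. In $\Delta$-tolling [SLH+17], the toll of a link is proportional to its delay, and an enhanced version [MSB+18] tunes the factor separately for each link. One expects such tolls to stabilize traffic, since they make a long queue even less attractive. Maggistro and Como [MC18, CM19] confirm this for non-decreasing local tolls in a different model, where route preferences adapt slowly to the current state. We ask the corresponding question for Nash flows over time:

> If tolls respond to the queues, which responses guarantee that equilibria settle down?

**Our contributions.** We let each toll be a non-decreasing Lipschitz function of the waiting time on its arc. For a single source and sink and a constant inflow rate $u_0<\nu_C$, we prove the following.

- Queues are bounded in every equilibrium (Theorem 3.1).
- If the tolls are *front-loaded*, meaning that their slopes never increase from one arc to the next, then every equilibrium approaches $Q^*$ (Theorem 4.2). The convergence theorem of [GRV26] falls under the case where all slopes are zero. In a fixed acyclic network, sufficiently small increases are harmless as well.
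- For every $\alpha>0$, there is an acyclic network in which a single increase of the slope, from $0$ to $\alpha$, makes every equilibrium oscillate forever (Theorem 5.1).

In particular, suppose that waiting is charged at rate $\alpha_1$ in a first zone and at rate $\alpha_2$ in a subsequent one. Then convergence is guaranteed in all networks with $u_0<\nu_C$ exactly when $\alpha_1\ge\alpha_2$ (Corollary 5.2).

**Main challenges and techniques.** With queue-dependent tolls, the time shifts of [GRV26] depend on the state, and their potential is no longer available. We keep its main ingredient, the function $g(r)=r-1-\log r$, and apply it along the route of each particle. Summation by parts then produces the differences of consecutive slopes. To control the boundary terms, we first bound the queues by a fluid limit argument in the style of [RS92, Dai95].

The oscillating network exploits an increase in slope. It contains a chain of stages, each of which multiplies a change in waiting time by a factor greater than one. This amplifier drives a three-dimensional oscillator. All queues that matter change slowly, which lets us control every equilibrium without computing any of them.

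**Paper organization.** Section 2 describes the model. Sections 3 and 4 prove boundedness and convergence, and Section 5 constructs the oscillating networks. The appendix contains the remaining proofs.

## 2 Model

Let $G=(V,E)$ be a directed graph, possibly with parallel arcs, with a source $s$ and a sink $t$ that is reachable from every node. Each arc has a transit time $\tau_e>0$, a capacity $\nu_e>0$ and a non-decreasing Lipschitz *toll function* $p_e:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. Its *slopes* $\alpha_e^-\le\alpha_e^+$ are the infimum and supremum of the difference quotients of $p_e$. From time $0$ on, flow enters $s$ at rate $u_0>0$. We assume $u_0<\nu_C$ throughout.

A flow consists of locally integrable inflow and outflow rates $f_e^\pm\ge0$ that vanish at negative times. Their integrals are $F_e^\pm$. The waiting time and exit time of an arc are
$$q_e(\xi)=\frac{F_e^+(\xi)-F_e^-(\xi+\tau_e)}{\nu_e},\qquad T_e(\xi)=\xi+\tau_e+q_e(\xi).$$
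The flow is *feasible* if the following conditions hold for almost all $\xi\geq 0$:

- The net outflow is $u_0$ at $s$, non-positive at $t$, and zero at all other nodes.
- We have $f_e^-(\xi+\tau_e)=\nu_e$ if $q_e(\xi)>0$, and $f_e^-(\xi+\tau_e)=\min\{f_e^+(\xi),\nu_e\}$ otherwise. There is no outflow before time $\tau_e$.

As usual [CCL15], a feasible flow satisfies $F_e^-\circ T_e=F_e^+$ and, almost everywhere,
$$T_e'=1+q_e'=\begin{cases}f_e^+/\nu_e&\text{if }q_e>0,\\ 1&\text{if }q_e=0.\end{cases}\tag{1}$$
All rates are at most $U:=u_0+\sum_e\nu_e$. Hence $0\le T_e'\le K:=U/\min_e\nu_e$.

A particle that waits for time $q$ on $e$ incurs the cost $k_e(q):=\tau_e+q+p_e(q)$. A walk $P=(e_1,\dots,e_m)$ started at time $\xi_0$ therefore costs
$$c_P(\xi_0)=\sum_{i=1}^m k_{e_i}(q_{e_i}(\xi_{i-1})),\qquad\text{where }\xi_i=T_{e_i}(\xi_{i-1}).$$
Let $c_v(\xi)$ be the least cost of a $v$-$t$-walk started at time $\xi$. On a bounded time interval only finitely many walks can attain this minimum, so $c_v$ is locally Lipschitz. The *slack* of $e=vw$ at time $\xi$ is
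$$k_e(q_e(\xi))+c_w(T_e(\xi))-c_v(\xi)\ge0.$$
An arc is *active* if its slack is zero. Every node $v\ne t$ has an active outgoing arc at all times.

**Definition 2.1.** A feasible flow is an *equilibrium* if, for every arc $e$ and almost all $\xi$ with $f_e^+(\xi)>0$, the arc $e$ is active at time $\xi$.

For constant tolls, cycles never help, and this is the definition of [GRV26]. The next lemma adapts standard facts (compare [CCL15, GHS24]) and is proved in Appendix A.

**Lemma 2.2.**

(a) *Every instance has an equilibrium.*

(b) *Every equilibrium has inflow rates $f_P\ge0$ on $s$-$t$-walks with the following properties. For almost all $\theta\ge0$, we have $\sum_Pf_P(\theta)=u_0$, and $f_P(\theta)>0$ implies $c_P(\theta)=c_s(\theta)$. Propagating these rates along the walks by the maps $T_e$ yields the arc inflows $f_e^+$.*

Steady states are described by the linear programs of [CCO22, RSV26, GRV26]:
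$$\min\Big\{\sum_e k_e(0)\bar f_e:\ \bar f\text{ is an }s\text{-}t\text{-flow of value }u_0,\ 0\le\bar f\le\nu\Big\},\tag{P}$$
$$\max\Big\{u_0d_s-\sum_e\nu_e\tilde q_e:\ d_t=0,\ \tilde q\ge0,\ d_v-d_w\le k_e(0)+\tilde q_e\ \text{ for all }e=vw\Big\}.\tag{D}$$
Let $Q^*$ be the set of vectors $q\ge0$ for which $\tilde q_e=k_e(q_e)-k_e(0)$ is part of an optimal solution of (D). By complementary slackness, $q\in Q^*$ if and only if there are a feasible $\bar f$ and labels $d$ such that, for all $e=vw$,
$$d_v-d_w\le k_e(q_e),\qquad \bar f_e>0\Rightarrow d_v-d_w=k_e(q_e),\qquad q_e>0\Rightarrow\bar f_e=\nu_e.\tag{2}$$
In that case every optimal $\bar f$ can be used in (2). These conditions say that a constant flow maintains the queues $q$ and uses only cheapest routes. We measure distances to $Q^*$ in the maximum norm.

## 3 Bounded Queues

Boundedness needs no relation between the toll functions of different arcs.

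**Theorem 3.1.** *If $u_0<\nu_C$, then in every equilibrium the waiting times are bounded. In particular, there is a constant $D$ with $c_v\le D$ for all $v$.*

*Proof.* The total queue volume $M=\sum_e\nu_eq_e$ has some Lipschitz constant $L$. Suppose that $M$ is unbounded, and let $\xi_n\ge n/L$ be the first time with $M(\xi_n)=n$. Along a subsequence, the uniformly Lipschitz functions
$$\sigma\mapsto\frac{q_e(\xi_n+n\sigma)}n,\qquad \sigma\mapsto\frac{F_e^\pm(\xi_n+n\sigma)-F_e^\pm(\xi_n)}n$$
converge locally uniformly to limits $\bar q_e$ and $\bar F_e^\pm$. The function $\bar M=\sum_e\nu_e\bar q_e$ satisfies $\bar M(0)=1$ and $0<\bar M\le1$ on $(-1/L,0)$. We obtain a contradiction by showing that $\bar M'<0$ almost everywhere on this interval.

Fix a point $\sigma$ of the interval at which all limits are differentiable, and write $\varphi_e^\pm=(\bar F_e^\pm)'(\sigma)$. These rates satisfy flow conservation and $\nu_e\bar q_e'(\sigma)=\varphi_e^+-\varphi_e^-$. Let $E_+\neq\emptyset$ be the set of arcs with $\bar q_e(\sigma)>0$. Then $\varphi_e^-=\nu_e$ on $E_+$, and $\bar q_e'(\sigma)=0$ outside $E_+$. Let $S$ be the set of nodes from which every walk to $t$ meets $E_+$. We have $t\notin S$, and all arcs leaving $S$ lie in $E_+$.

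We claim that $\varphi_e^+=0$ if $e$ has its tail outside $S$ and lies in $E_+$ or ends in $S$. Choose $\eta>0$ such that $\bar q_{e'}\ge2\eta$ on $[\sigma-2\eta,\sigma+2\eta]$ for all $e'\in E_+$. Consider large $n$ and starting times within $\eta'n$ of $\xi_n+n\sigma$, where $\eta'\le\eta$. A walk that meets $E_+$ costs at least $\eta n$, because it either travels that long before reaching $E_+$ or waits that long there. A simple path avoiding $E_+$ costs $O(\eta'n)+o(n)$. For small $\eta'$, the arc $e$ is thus inactive at all these times, which proves the claim.

Now sum $\varphi_e^+-\varphi_e^-$ over all arcs that lie in $E_+$ or have an endpoint in $S$. The claim and flow conservation on $S$ give
$$\bar M'(\sigma)=u_0\mathbf 1_{s\in S}-\sum_{e=vw\in E_+,\ w\notin S}\nu_e .$$
The sum contains all arcs leaving $S$, and all of $E_+$ if $S=\emptyset$. It is therefore positive, and it is at least $\nu_C>u_0$ if $s\in S$. Hence $\bar M'(\sigma)<0$. ∎

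## 4 The Potential Function and Convergence to $Q^*$

**Definition 4.1.** The tolls are *front-loaded* if $\alpha_{e'}^+\le\alpha_e^-$ whenever the head of $e$ is the tail of $e'$.

For affine tolls, this says that the price of waiting does not increase along any walk. If no arc enters $s$, it also covers arbitrary toll functions on the arcs leaving $s$ together with constant tolls elsewhere.

**Theorem 4.2.** *Let $u_0<\nu_C$ and let the tolls be front-loaded. Then every equilibrium satisfies*
$$\sum_e\int_0^\infty q_e'(\xi)^2\,d\xi<\infty\qquad\text{and}\qquad \operatorname{dist}(q(\xi),Q^*)\xrightarrow{\ \xi\to\infty\ }0 .$$
*If $G$ is acyclic with $n$ nodes, it suffices that $\alpha_{e'}^+\le\alpha_e^-+1/(2n^2K^{n+1})$ for all consecutive arcs $e,e'$.*

The order of the slopes enters only through the following inequality. Recall that $g(r)=r-1-\log r\ge0$.

**Lemma 4.3.** *Let $r_1,\dots,r_m\in(0,K]$ and $\gamma\ge0$. Let $\omega_1,\dots,\omega_m\ge1$ satisfy $\omega_{i+1}\le\omega_i+\gamma$. With $R_0=1$ and $R_i=r_1\cdots r_i$,*
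$$\sum_{i=1}^m\omega_i(R_i-R_{i-1})\ \ge\ \sum_{i=1}^m\Big(\omega_i\log r_i-\gamma m^2K^{m+1}g(1/r_i)\Big).$$

*Proof.* We have $R_i-R_{i-1}-\log r_i=g(R_i)-g(R_{i-1})$ and $g(R_0)=0$. Summation by parts gives
$$\sum_{i}\omega_i(R_i-R_{i-1}-\log r_i)=\omega_mg(R_m)+\sum_{i<m}(\omega_i-\omega_{i+1})g(R_i)\ge-\gamma\sum_{i<m}g(R_i).$$
By Taylor's theorem, $g(\mathrm e^x)=\frac12x^2\mathrm e^{x'}$ for some $x'$ between $0$ and $x$. Thus $g(1/r_j)\ge(\log r_j)^2/(2K)$, and
$$g(R_i)\le\tfrac12K^m(\log R_i)^2\le\tfrac12mK^m\sum_j(\log r_j)^2\le mK^{m+1}\sum_jg(1/r_j).\qquad∎$$

As in [CCO22, GRV26], our potential is modeled on the objective of (D). We evaluate it at a single network time:
$$\Phi(\xi):=u_0c_s(\xi)-\sum_e\nu_ek_e(q_e(\xi)).$$
We do not need $\Phi$ to be monotone. An integrated inequality is enough.

**Lemma 4.4.** *Under either assumption of Theorem 4.2, there is a constant $C$ such that, for all $\Theta\ge0$,*
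$$\Phi(\Theta)+C\ge\frac1{4K}\sum_e\nu_e\int_0^\Theta q_e'(\xi)^2\,d\xi .$$

*Proof.* Put $r_e=T_e'$. Choose a measurable function $\omega_e$ with values in $[1+\alpha_e^-,1+\alpha_e^+]$ such that $(k_e\circ q_e)'=\omega_eq_e'$ almost everywhere.

Take the decomposition of Lemma 2.2 and a walk $P=(e_1,\dots,e_m)$. The entry times of all particles into $e$ have density $f_e^+$. Hence, for almost every $\theta$ with $f_P(\theta)>0$, the particle enters each $e_i$ at a time when these derivatives exist, (1) holds and $f_{e_i}^+>0$. Let $r_i\in(0,K]$ and $\omega_i$ be the values of $r_{e_i}$ and $\omega_{e_i}$ at that time.

Since $c_s\le c_P$ with equality at $\theta$, the chain rule and Lemma 4.3 give, for almost all such $\theta$,
$$c_s'(\theta)=c_P'(\theta)=\sum_i\omega_i(r_i-1)R_{i-1}\ge\sum_i\Big(\omega_i\log r_i-\tfrac12g(1/r_i)\Big).$$
Multiply by $f_P(\theta)$, sum over $P$ and integrate over $[0,\Theta]$. This yields
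$$u_0\big(c_s(\Theta)-c_s(0)\big)\ge\sum_e\int f_e^\Theta\Big(\omega_e\log r_e-\tfrac12g(1/r_e)\Big)d\xi,\tag{3}$$
where $f_e^\Theta\le f_e^+$ is the inflow due to particles that depart by time $\Theta$. Products with a vanishing flow rate are read as zero.

Let $\psi(r)=1-r+r\log r$, with $\psi(0)=1$. By (1),
$$f_e^+\log r_e=\nu_e\big(r_e-1+\psi(r_e)\big),\qquad 0\le f_e^+g(1/r_e)\le\nu_e\psi(r_e).$$
So both parts of the integrand in (3) are bounded, which also justifies the summation. We have $f_e^\Theta=f_e^+$ on $[0,\Theta]$, and $f_e^\Theta=0$ after $\Theta+D$ by Theorem 3.1. The times after $\Theta$ thus contribute a bounded amount to (3).

Finally, $\psi''\ge1/K$ on $(0,K]$, so $\psi(r)\ge(r-1)^2/(2K)$. On $[0,\Theta]$ the integrand is therefore at least
$$\nu_e\omega_e(r_e-1)+\tfrac12\nu_e\psi(r_e)\ \ge\ \nu_e(k_e\circ q_e)'+\frac{\nu_e}{4K}(q_e')^2 .$$
Integrating proves the lemma. ∎

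It remains to identify the limit points. We use the averaging argument of [GRV26].

*Proof of Theorem 4.2.* Since $\Phi\le u_0D$, Lemma 4.4 gives the first assertion. By the Cauchy–Schwarz inequality, the variation of $q$ on $[\xi,\xi+H]$ then tends to zero as $\xi\to\infty$, for every fixed $H$.

As $q$ is bounded, it suffices to show that $\bar q\in Q^*$ whenever $\xi_j\to\infty$ and $q(\xi_j)\to\bar q$. Choose $H_j\to\infty$ so slowly that $q\to\bar q$ uniformly on $[\xi_j,\xi_j+2H_j]$. Let $d_v$ be the distance from $v$ to $t$ for the lengths $k_e(\bar q_e)$. Cheapest walks and simple paths have boundedly many arcs and bounded duration. Hence the slack of $e=vw$ converges uniformly on $[\xi_j,\xi_j+H_j]$ to $k_e(\bar q_e)+d_w-d_v$.

Along a subsequence, the average of $f_e^+$ over this interval converges to some $\bar f_e$. Since $F_e^+-F_e^-$ is bounded, the average of $f_e^-$ has the same limit. So $\bar f$ is feasible for (P). If $\bar q_e>0$, then $e$ runs at capacity, and $\bar f_e=\nu_e$. If the limiting slack of $e$ is positive, then $e$ receives no flow, and $\bar f_e=0$. This is (2). ∎

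## 5 Non-convergence

**Theorem 5.1.** *For every $\alpha>0$ there is an acyclic instance with $u_0<\nu_C$ and the following properties.*

(a) *The arcs of one path ending in $t$ have toll $p_e(q)=\alpha q$. All other tolls are zero.*

(b) *There is an arc $e$ such that every equilibrium satisfies*
$$\liminf_{\xi\to\infty}q_e(\xi)\le\tfrac{11}2,\qquad\limsup_{\xi\to\infty}q_e(\xi)\ge7,\qquad\limsup_{\xi\to\infty}\operatorname{dist}(q(\xi),Q^*)\ge\tfrac12 .$$

*For all sufficiently large $\alpha$, the instance has five nodes and a single tolled arc.*

Call an instance *$(\alpha_1,\alpha_2)$-zoned* if $E$ splits into sets $E_1,E_2$ such that the tolls on $E_i$ are affine with slope $\alpha_i$, and no arc of $E_2$ is followed by an arc of $E_1$.

**Corollary 5.2.** *Let $\alpha_1,\alpha_2\ge0$. If $\alpha_1\ge\alpha_2$, then every equilibrium of every $(\alpha_1,\alpha_2)$-zoned instance with $u_0<\nu_C$ approaches $Q^*$. If $\alpha_1<\alpha_2$, there is such an instance in which no equilibrium does.*

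*Proof.* The first case follows from Theorem 4.2. For the second, use the instance constructed below with $1+\alpha=(1+\alpha_2)/(1+\alpha_1)$. It is $(0,\alpha)$-zoned. Raise the tolls so that every $k_e$ is multiplied by $1+\alpha_1$. This changes neither the equilibria nor $Q^*$, and it gives the slopes $\alpha_1,\alpha_2$. ∎

### 5.1 The Oscillator

Our network will approximately follow the system
$$X'=1-4h_1,\qquad Y'=2-3h_2,\qquad Z'=1+10h_3-9h_4.\tag{4}$$
The measurable functions $h_j$, with values in $[0,1]$, are switched by the signs of
$$\chi_1=X+Z-12,\qquad\chi_2=Y-X-1,\qquad\chi_3=Y-6,\qquad\chi_4=Z-1 .$$
A Lipschitz curve $(X,Y,Z)$ is a *$\delta$-solution* if there are such functions $h_j$ for which, almost everywhere,

- each equation of (4) holds up to an error of $10\delta$, and
- $h_j=1$ if $\chi_j>\delta$, and $h_j=0$ if $\chi_j<-\delta$.

Let $\Omega=\{X,Y\ge\frac14,\ X+\max\{|\chi_2|,|\chi_4|\}\le\frac92\}$. Exact solutions starting in $\Omega$ run into the cycle
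$$(4,5,1)\to(5,6,1)\to(7,8,5)\to(3,6,9)\to(4,5,1).$$
In Appendix B.1 we verify this and show that the oscillation survives small errors.

**Lemma 5.3.** *There is a $\delta\in(0,1]$ such that every $\delta$-solution starting in $\Omega$ satisfies $X,Y\ge\frac18$ and $X,Y,Z\le10$ as long as it is defined. If it is defined for all later times, then $\liminf Y\le5+\frac18$ and $\limsup Y\ge8-\frac18$.*

### 5.2 The Instance

Fix this $\delta$ and put
$$\omega=1+\alpha,\qquad\lambda=4/\alpha,\qquad\mu=\lambda+1+\delta,\qquad\rho=24\lambda,\qquad\Gamma=\omega\lambda/\mu .$$
Since $\omega\lambda=\lambda+4$, we have $\Gamma>1$. Let $N\ge0$ be the least integer with
$$\kappa:=\frac{\mu}{\omega(1+\Gamma+\dots+\Gamma^N)}\le\delta^2 .$$
For large $\alpha$ we have $N=0$. Put $Z_0=\omega\kappa/(2\mu)\in(0,\frac12]$, $B=12N+31$ and $L=B+3$. Finally, let $\varepsilon>0$ be sufficiently small.

The nodes, in topological order, are
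$$s,\ a_N,\dots,a_1,\ y,\ x,\ z,\ b_1,\dots,b_N,\ t.$$
We write $a_0=b_0=z$ and $b_{N+1}=t$. Let $\pi(v)$ be the position of $v$ in this list, with $\pi(s)=0$. An arc $e=vw$ has transit time $\pi(w)-\pi(v)+\ell_e$, with $\ell_e$ as follows.

| Type | Arc | Capacity | $\ell_e$ |
|---|---|---|---|
| wide | $a_ia_{i-1}$, $1\le i\le N$ | $\lambda$ | $0$ |
| wide | $xz$ | $1$ | $0$ |
| wide | $yz$ | $\delta$ | $0$ |
| wide, **toll $\alpha q$** | $b_ib_{i+1}$, $0\le i\le N$ | $\mu+i\rho\varepsilon$ | $0$ |
| narrow | $n_1=xt$ | $4\varepsilon$ | $12$ |
| narrow | $n_2=yx$ | $3\delta\varepsilon$ | $1$ |
| narrow | $n_3=yz$ | $10\kappa\varepsilon$ | $6$ |
| narrow | $n_4=zt$ | $9\kappa\varepsilon$ | $1$ |
| narrow | $m_i=a_ib_i$, $1\le i\le N$ | $2\rho\varepsilon$ | $12i+Z_0$ |
| feeder | $sx$ | $1+\varepsilon$ | $0$ |
| feeder | $sy$ | $\delta(1+2\varepsilon)$ | $0$ |
| feeder | $sz$ | $\kappa\varepsilon$ | $0$ |
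| feeder | $sa_i$, $1\le i\le N$ | $\rho\varepsilon$ | $0$ |
| feeder | a further arc $sa_N$ | $\lambda$ | $0$ |
| bypass | $st$ | $2u_0$ | $L$ |

The inflow rate $u_0$ is $L+2$ times the total capacity of the feeders. The bypass ensures $u_0<\nu_C$. Every node $v\ne s,t$ has exactly one outgoing wide arc $e_v$, whose capacity we denote by $\nu_v$. We put $\omega_v=\omega$ if $e_v$ is tolled, and $\omega_v=1$ otherwise.

The arcs $m_i$ form the amplifier. Informally, each of them holds constant the cost of the section of the wide path that it spans. If the waiting time at $b_{i-1}$ grows by one, the waiting time at $a_i$ must then fall by $\omega$. This releases a volume $\omega\lambda$, which $m_i$ carries to $b_i$, where the waiting time grows by $\Gamma$. Summing over the stages, the tiny volume $\kappa$ entering $z$ raises the cost from $z$ to $t$ by one. Without the toll we would have $\Gamma=\lambda/\mu$, and $\kappa$ would exceed $1$ for every $N$.

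### 5.3 Every Equilibrium Oscillates

Fix any equilibrium. All constants, including those in $O(\cdot)$, depend only on $\alpha$. In particular, they are independent of $\varepsilon$, of time and of the equilibrium.

At node $v$, *slow time* $\sigma$ means network time $\xi=\sigma/\varepsilon+\pi(v)+1$. We use the following functions of slow time.

- $Q_v$ is the waiting time on $e_v$.
- $d_v$ is the sum of $\omega_uQ_u$ over the nodes $u\ne t$ of the wide path from $v$ to $t$, and $d_t=0$.
- $I_v(\sigma)$ is the capacity of $e_v$ left unused between slow times $0$ and $\sigma$. That is, it is the integral of $\nu_v-f_{e_v}^-(\xi+\tau_{e_v})$ over the corresponding network times. It is non-decreasing and grows only while $Q_v=0$.
- For a narrow arc $e=vw$, we put $h_e=f_e^-(\xi+\tau_e)/\nu_e\in[0,1]$, using the slow time at $v$, and $\chi_e=d_v-d_w-\ell_e$.

Write $h_j=h_{n_j}$ and define
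$$J_x=1-4h_1+3\delta h_2,\qquad J_y=\delta(2-3h_2)-10\kappa h_3,\qquad J_z=\kappa(1+10h_3-9h_4),$$
$$J_{a_i}=-J_{b_i}=\rho(1-2h_{m_i})\qquad(1\le i\le N).$$
Let $\sigma_B\in(0,\infty]$ be the first slow time at which $\sum_v\omega_vQ_v=B$. The next two lemmas are proved in Appendices B.2 and B.3.

**Lemma 5.4.** *The following statements hold on $[0,\sigma_B]$.*

(a) *For every node $v\ne s,t$,*
$$\nu_vQ_v(\sigma)=\int_0^\sigma J_v+I_v(\sigma)-\sum_{u:\ e_u\text{ ends in }v}I_u(\sigma)+O(\varepsilon).\tag{5}$$

(b) *On an interval of length $\eta$, both $I_v$ and $Q_v$ change by $O(\eta+\varepsilon)$.*

(c) *There is a constant $C$ such that, for every narrow arc $e$ and almost all $\sigma$, we have $h_e=1$ if $\chi_e>C\varepsilon$, and $h_e=0$ if $\chi_e<-C\varepsilon$.*

The network is loaded during $[0,\frac12]$. For $\sigma\ge\frac12$ put
$$X=\frac12+\int_{1/2}^\sigma J_x,\qquad Y=1+\int_{1/2}^\sigma\frac{J_y}\delta,\qquad Z=Z_0+\int_{1/2}^\sigma\frac{J_z}\kappa,\qquad A_i=12+\int_{1/2}^\sigma\frac{J_{a_i}}\lambda .$$
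Let $\sigma^*$ be the supremum of all $\sigma\in[\frac12,\sigma_B]$ such that $X$, $Y$, $Z-Z_0$ and all $A_i$ are non-negative on $[\frac12,\sigma]$.

**Lemma 5.5.** *We have $\sigma_B>\frac12$, and on $[\frac12,\sigma^*]$,*
$$Q_x=X+O(\varepsilon),\quad Q_y=Y+O(\varepsilon),\quad d_z=Z+O(\varepsilon),\quad Q_{a_i}=A_i+O(\varepsilon),$$
$$12-Z-O(\varepsilon)\le A_i\le12+O(\varepsilon).$$

*Proof of Theorem 5.1.* We have $d_x=Q_x+d_z$ and $d_y=Q_y+d_z$. Lemma 5.5 thus gives $\chi_{n_j}=\chi_j(X,Y,Z)+O(\varepsilon)$ on $[\frac12,\sigma^*]$. Since $\kappa\le\delta^2$, the curve $(X,Y,Z)$ satisfies (4) up to an error of $10\delta$. By Lemma 5.4(c), it is a $\delta$-solution on this interval if $\varepsilon$ is small. It starts at $(\frac12,1,Z_0)\in\Omega$. Lemmas 5.3 and 5.5 now give
$$X,Y\ge\tfrac18,\qquad A_i\ge2-O(\varepsilon),\qquad\sum_v\omega_vQ_v\le12N+30+O(\varepsilon)<B$$
on $[\frac12,\sigma^*]$.

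Suppose that $\sigma^*<\infty$. These bounds force $\sigma^*<\sigma_B$ and $Z(\sigma^*)=Z_0\le\frac12$. Then $d_z<\frac34$ near $\sigma^*$, so $h_4=0$ and $Z'\ge1$ just after $\sigma^*$. This contradicts the definition of $\sigma^*$. Hence $\sigma^*=\infty$, and Lemma 5.3 gives the first two inequalities of (b) for $e=e_y$.

For the third, fix an optimal flow $\bar f$ of (P). Suppose that some $q\in Q^*$ has $q_e>6$. By (2), the arc $e$ is then saturated and tight. The parallel arc $n_3$ has transit time $\tau_e+6$, so $q_{n_3}>0$ and $\bar f_{n_3}>0$. Thus $n_3$ is tight for every $\hat q\in Q^*$, which forces $\hat q_e\ge6$. So the $e$-coordinate is either at most $6$ on all of $Q^*$ or at least $6$ on all of $Q^*$. In both cases the third inequality follows from the first two. ∎

## 6 Conclusion

Below the minimum cut capacity, queue-dependent tolls keep the queues bounded. They also preserve convergence to $Q^*$ if the price of waiting does not increase along routes. An arbitrarily small increase can cause permanent oscillation in a suitable network, even though all users are identical and have perfect foresight.

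Our networks grow as $\alpha\to0$, and Theorem 4.2 shows that they must depend on $\alpha$. We do not know whether a single tolled arc of arbitrarily small slope can already prevent convergence. It would also be interesting to treat inflow rates $u_0\ge\nu_C$, and tolls that respond to a moving average of past delays.

## References

- [CCL15] R. Cominetti, J. Correa, O. Larré. Dynamic equilibria in fluid queueing networks. *Operations Research* 63(1):21–34, 2015.
- [CCO22] R. Cominetti, J. Correa, N. Olver. Long-term behavior of dynamic equilibria in fluid queuing networks. *Operations Research* 70(1):516–526, 2022.
- [CM19] G. Como, R. Maggistro. Distributed dynamic pricing of multiscale transportation networks. arXiv:1902.00946, 2019.
- [Dai95] J. G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. *Annals of Applied Probability* 5(1):49–77, 1995.
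- [Fil88] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides.* Kluwer, 1988.
- [GHS24] L. Graf, T. Harks, J. Schwarz. A decomposition theorem for dynamic flows. arXiv:2407.04761, 2024.
- [Gli52] I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the AMS* 3:170–174, 1952.
- [GRV26] L. Graf, L. Ritter, L. Vargas Koch. Long-term behavior of Nash flows over time with tolls. arXiv:2611.36526, 2026.
- [KS11] R. Koch, M. Skutella. Nash equilibria and the price of anarchy for flows over time. *Theory of Computing Systems* 49:71–97, 2011.
- [MC18] R. Maggistro, G. Como. Stability and optimality of multi-scale transportation networks with distributed dynamic tolls. arXiv:1803.07959, 2018.
- [MSB+18] H. Mirzaei, G. Sharon, S. Boyles, T. Givargis, P. Stone. Enhanced Delta-tolling: traffic optimization via policy gradient reinforcement learning. *IEEE ITSC*, 2018.
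- [OSV26] N. Olver, L. Sering, L. Vargas Koch. Continuity, uniqueness, and long-term behavior of Nash flows over time. *Operations Research* 74(4):1748–1769, 2026.
- [RS92] A. N. Rybko, A. L. Stolyar. Ergodicity of stochastic processes describing the operation of open queueing networks. *Problems of Information Transmission* 28(3):199–220, 1992.
- [RSV26] S. Rosner, M. Schröder, L. Vargas Koch. Nash flows over time with tolls. In *Web and Internet Economics*, 236–253. Springer, 2026.
- [SLH+17] G. Sharon, M. W. Levin, J. P. Hanna, T. Rambha, S. D. Boyles, P. Stone. Network-wide adaptive tolling for connected and automated vehicles. *Transportation Research Part C* 84:142–157, 2017.
- [Vic69] W. S. Vickrey. Congestion theory and transport investment. *American Economic Review* 59(2):251–260, 1969.

## A Proof of Lemma 2.2

(a) We use the Kakutani–Fan–Glicksberg theorem [Gli52]. It states that a correspondence from a non-empty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if its graph is closed and its values are non-empty and convex.

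Let $\mathcal F$ be the set of vectors $F=(F_e^+)$ of non-decreasing $U$-Lipschitz functions that vanish on $(-\infty,0]$. It is convex, and compact under locally uniform convergence. Each $F$ determines queues and outflows by
$$\nu_eq_e(\xi)=\max_{\eta\le\xi}\big(F_e^+(\xi)-F_e^+(\eta)-\nu_e(\xi-\eta)\big),\qquad F_e^-(\xi+\tau_e)=F_e^+(\xi)-\nu_eq_e(\xi).$$
These depend continuously on $F$. On a bounded interval, the number of arcs of a cheapest walk is bounded uniformly over $\mathcal F$. So the slacks are jointly continuous in $F$ and $\xi$.

Assign to $F$ the set of all $\tilde F\in\mathcal F$ such that
$$\sum_{e\text{ leaving }v}\tilde F_e^+(\xi)=\sum_{e\text{ entering }v}F_e^-(\xi)+u_0\max\{\xi,0\}\mathbf 1_{v=s}\qquad(v\ne t),$$
and such that $\tilde F_e^+$ is constant on every interval where $e$ has positive slack under $F$. This set is convex. It is non-empty, because we can send all flow arriving at $v\neq t$ into the first active arc in a fixed order. The graph is closed by continuity of the slacks. A fixed point is an equilibrium.

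(b) Choose Borel versions of the $f_e^+$ that vanish whenever $e$ is inactive. Let a particle at $v\ne t$ at time $\xi$ pick its next arc with probability proportional to $f_e^+(\xi)$. If all these rates vanish, let it pick the first active arc. A particle leaving $s$ at time $\theta$ uses only active arcs. It therefore reaches $t$ after at most $c_s(\theta)/\tau_{\min}$ steps, at cost $c_s(\theta)$. Let $f_P(\theta)$ be $u_0$ times the probability that it follows $P$.

We show by induction on $j$ that the resulting inflow into every arc $e$ equals $f_e^+$ before time $j\tau_{\min}$. This is trivial for $j=0$. If it holds for $j$, then $F_e^-\circ T_e=F_e^+$ shows that the resulting outflows equal $f_e^-$ before time $(j+1)\tau_{\min}$. Flow conservation and the proportional splitting then give the statement for $j+1$. ∎

## B Non-convergence

### B.1 Proof of Lemma 5.3

We first determine the $0$-solutions starting in $\Omega$. On $\Omega$ we have $Y\le\frac{11}2$ and $X+Z\le\frac{11}2$, so $h_1=h_3=0$. As long as this holds,
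$$X'=1,\qquad\chi_2'=1-3h_2,\qquad\chi_4'=1-9h_4 .$$
Thus $|\chi_2|$ and $|\chi_4|$ fall at rate at least $1$ until they vanish, and then stay zero. Moreover, $Y$ can fall only if $Y\ge X+1$. So the solution remains in $\Omega$ until it has the form $(X,X+1,1)$. It then moves on to $(5,6,1)$, which it reaches at time $5-X(0)$. Three stages follow.

1. While $\chi_1<0$, we still have $X'=1$ and $\chi_2=0$. So $Y>6$ and $h_3=1$. Then $Z'\ge2$, which forces $h_4=1$ and $Z'=2$. After two time units we reach $(7,8,5)$, where $\chi_1=0$.
2. While $Y>6$, we have $Z'=2$ and $\chi_1'=3-4h_1$. So $\chi_1$ stays zero and $X'=-2$. Then $\chi_2'=4-3h_2>0$, which forces $h_2=1$ and $Y'=-1$. After two time units we reach $(3,6,9)$.
3. While $\chi_2,\chi_4>0$, we have $Y'=-1$, so $h_3=0$ and $Z'=-8$. Then $\chi_1'<0$, which forces $h_1=0$ and $X'=1$. After one time unit we reach $(4,5,1)\in\Omega$.

Hence each point of $\Omega$ starts exactly one $0$-solution. It satisfies $X,Y\ge\frac14$ and $X,Y,Z\le9$, attains $Y=8$, and is at $(4,5,1)$ at time $10-X(0)\in[\frac{11}2,10]$.

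We claim that for small $\delta$, every $\delta$-solution starting in $\Omega$ stays within $\frac18$ of such a $0$-solution for ten time units, or for as long as it is defined if that is shorter. This is the usual compactness argument [Fil88]. Otherwise, take counterexamples with $\delta\to0$. They are uniformly Lipschitz and $\Omega$ is compact. Along a subsequence, their domains converge, the curves converge uniformly, and the $h_j$ converge weak-$*$. The limit satisfies (4) and the switching rules with $\delta=0$. So it is an initial piece of one of the solutions above, a contradiction.

All points within $\frac18$ of $(4,5,1)$ lie in $\Omega$. We can therefore restart the argument after each round, which proves the lemma. ∎

### B.2 Proof of Lemma 5.4

We use the reduced labels $\hat c_v=c_v-(\pi(t)-\pi(v))\ge0$. They arise from the arc costs $\ell_e+\omega_eq_e$, where $\omega_e=\omega$ on tolled arcs and $\omega_e=1$ otherwise.

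*Preliminary bounds.* The bypass never has a queue, so $\hat c_s\le L$. By Lemma 2.2(b), we have $q_e\le L$ at almost all times with $f_e^+>0$. Queues grow only at such times, so $q_e\le L$ always. In particular, all travel times are $O(1)$.

The capacities entering a node $v\ne s,t$ sum to $\nu_v+O(\varepsilon)$. Hence $q_{e_v}'\le O(\varepsilon)$. It follows that $Q_v(\sigma)=O(\varepsilon)$ for $\sigma\le0$. It also follows, by using the wide path, that $\hat c_v\le B+1$ up to slow time $\sigma_B+3\sqrt\varepsilon$.

*The feeders are saturated.* Suppose that a feeder has no queue at a network time $\theta\in[1,(\sigma_B+2\sqrt\varepsilon)/\varepsilon]$. Since $q_e'\ge-1$, its waiting time is at most $1$ on $[\theta-1,\theta]$. On this interval $\hat c_s\le B+2<L$, so the bypass is inactive and a volume $u_0$ enters the feeders. But an arc $e$ can take in at most $(L+1)\nu_e$ in one time unit. This contradicts the choice of $u_0$.

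So all feeders deliver at capacity from slow time $0$ to $\sigma_B+\sqrt\varepsilon$. We prove (a) and (b) on this longer interval. The margin accommodates the bounded shifts of network time in the proof of (c).

*(a)* Consider flow conservation at $v$ between slow times $0$ and $\sigma$.

- A feeder $e$ delivers $\nu_e\sigma/\varepsilon$.
- A wide arc $e_u$ ending in $v$ delivers $\nu_u\sigma/\varepsilon-I_u(\sigma)$, since its transit time is $\pi(v)-\pi(u)$.
- The arc $e_v$ takes in $\nu_v\sigma/\varepsilon-I_v(\sigma)+\nu_v(Q_v(\sigma)-Q_v(0))$.
- A narrow arc $e$ takes in and delivers $(\nu_e/\varepsilon)\int_0^\sigma h_e+O(\varepsilon)$, since its capacity is $O(\varepsilon)$ and its travel time is $O(1)$.

Inserting the capacities from the table gives (5).

*(b)* We use the following reflection principle. For $\eta\ge0$,
$$\nu_vQ_v\ge I_v-I_v(\sigma')-\eta\ \text{ on }[\sigma',\sigma]\quad\Longrightarrow\quad I_v(\sigma)-I_v(\sigma')\le\eta.\tag{6}$$
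To see this, evaluate the assumption at the last zero of $Q_v$ in the interval. If there is no zero, then $I_v$ is constant.

Subtract (5) at two times and note that $J_v$ is bounded. Induction in topological order, using (6), gives $I_v(\sigma)-I_v(\sigma')=O(\sigma-\sigma'+\varepsilon)$. The bound for $Q_v$ then follows from (5).

*(c)* We first show that, for $v\ne s$,
$$\hat c_v(\xi)=d_v(\varepsilon\xi)+O(\varepsilon).\tag{7}$$
The upper bound follows from (b) by using the wide path. The lower bound is trivial for $v=t$. It is also trivial for $\xi\le\pi(v)+2$, where $d_v(\varepsilon\xi)=O(\varepsilon)$.

For later times we use induction in reverse topological order. The induction hypothesis and (b) give
$$\hat c_v(\xi)=\min_{e=vw}\big(\ell_e+\omega_eq_e(\xi)+d_w(\varepsilon\xi)\big)+O(\varepsilon).\tag{8}$$
By (b), the inflow into $e_v$ during $[\xi-\eta,\xi]$ is $\nu_v\eta-O(\varepsilon)$ for $\eta\le1$. Hence $e_v$ is active at some time $\xi'\le\xi$ with $\xi-\xi'=O(\varepsilon)$. At that time, $\hat c_v(\xi')=d_v(\varepsilon\xi)+O(\varepsilon)$. Since $q_e'\ge-1$ on every arc, (8) gives $\hat c_v(\xi)\ge\hat c_v(\xi')-O(\varepsilon)$. This proves (7).

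By (7) and (b), the slack of a narrow arc $e$ is
$$q_e(\xi)-\chi_e(\sigma)+O(\varepsilon)\qquad\text{whenever }\xi=\sigma/\varepsilon+O(1).$$
Let $C$ be large. If $\chi_e(\sigma)>C\varepsilon$, then $e$ has a queue, because its slack is non-negative. So $h_e=1$. If $\chi_e(\sigma)<-C\varepsilon$, then $e$ has been inactive for the last $L+1$ units of network time. It has neither inflow nor a queue, so $h_e=0$. ∎

### B.3 Proof of Lemma 5.5

*Loading.* Let $\sigma_0$ be the least of $\frac12$, $\sigma_B$ and the first slow time at which some narrow arc has $\chi_e=-C\varepsilon$. On $[0,\sigma_0]$ all $h_e$ vanish.

Then $J_v>0$ at $x,y,z$ and at the $a_i$. By (5) and (6), applied in topological order, $I_v=O(\varepsilon)$ at these nodes. For $i\ge1$ we have $J_{b_i}<0$. Applying (5) from the last zero of $Q_{b_i}$, or from time $0$, gives $Q_{b_i}=O(\varepsilon)$. Up to $O(\varepsilon)$, we thus have
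$$Q_x=\sigma,\qquad Q_y=2\sigma,\qquad\omega Q_z=2Z_0\sigma,\qquad Q_{a_i}=24\sigma,\qquad Q_{b_i}=0\quad(i\ge1).\tag{9}$$
Consequently,
$$\sum_v\omega_vQ_v\le12N+2+O(\varepsilon),\qquad\chi_{n_j}\le-\tfrac12+O(\varepsilon),\qquad\chi_{m_i}=(2\sigma-1)\ell_{m_i}+O(\varepsilon).$$
It follows that $\sigma_0=\frac12-O(\varepsilon)$. By Lemma 5.4(b), we get $\sigma_B>\frac12$, and (9) holds at $\sigma=\frac12$. In particular, $\chi_{m_i}(\frac12)=O(\varepsilon)$.

*Amplification.* We now work on $[\frac12,\sigma^*]$ and write $\Delta$ for the change since slow time $\frac12$. On this interval, $X$, $Y$, $A_i$ and $\zeta:=\kappa(Z-Z_0)/\mu$ are non-negative. So (5) and (6) again give $\Delta I_v=O(\varepsilon)$ at $x,y,z$ and at the $a_i$. Therefore
$$Q_x=X+O(\varepsilon),\quad Q_y=Y+O(\varepsilon),\quad Q_{a_i}=A_i+O(\varepsilon),\quad\Delta Q_z=\zeta+O(\varepsilon).$$

Put $\chi_{m_0}=0$. We prove by induction on $i=0,\dots,N$ that
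$$\chi_{m_i}=O(\varepsilon),\qquad\Delta I_{b_i}=O(\varepsilon),\qquad\Delta Q_{b_i}=\Gamma^i\zeta+O(\varepsilon).\tag{10}$$
The case $i=0$ has just been shown. For $i\ge1$ we have
$$\Delta\chi_{m_i}=\Delta\chi_{m_{i-1}}+\Delta Q_{a_i}+\omega\,\Delta Q_{b_{i-1}} .$$
By the induction hypothesis, $\chi_{m_i}=\phi+O(\varepsilon)$ for the Lipschitz function
$$\phi:=A_i-12+\omega\Gamma^{i-1}\zeta,\qquad\text{which satisfies }\phi(\tfrac12)=0 .$$
The definition of $\kappa$ gives $\omega\Gamma^{i-1}\kappa/\mu\le1$. Together with $|Z'|\le11$, this yields
$$|\phi'-24(1-2h_{m_i})|\le11 .$$
By Lemma 5.4(c), there is thus a constant $C'$ such that $\phi$ decreases while $\phi>C'\varepsilon$ and increases while $\phi<-C'\varepsilon$. Hence $\phi=O(\varepsilon)$. This proves the first part of (10), and it shows that
$$A_i=12-\omega\Gamma^{i-1}\zeta+O(\varepsilon).$$
The stated bounds on $A_i$ follow, since $0\le\omega\Gamma^{i-1}\zeta\le Z$.

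Now use (5) at $b_i$, with $J_{b_i}=-J_{a_i}$ and $\nu_{b_i}=\mu+O(\varepsilon)$. We obtain
$$\mu\,\Delta Q_{b_i}=\lambda(12-A_i)+\Delta I_{b_i}-\Delta I_{b_{i-1}}+O(\varepsilon)=\mu\Gamma^i\zeta+\Delta I_{b_i}+O(\varepsilon).$$
Since $\zeta\ge0$, (6) gives $\Delta I_{b_i}=O(\varepsilon)$, and (10) follows.

Finally, (9), (10) and the definition of $\kappa$ give
$$d_z=\omega\sum_{i=0}^NQ_{b_i}=Z_0+\omega\zeta\sum_{i=0}^N\Gamma^i+O(\varepsilon)=Z+O(\varepsilon).\qquad∎$$
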